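# When Is a Restless Bandit Contextual? A Classification of Exactly Optimal Index Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a *restless bandit* (RB) can be solved exactly by scoring each agent separately and activating the $B$ best of $M$ agents. We give a necessary and sufficient condition for every class of finite-state agents that includes the constant agents, and for every budget $3\le B\le M-3$. The condition involves only pairs of agents. It covers finite and discounted infinite horizons, and can be tested in polynomial time for finitely many agent types. It implies that a score that is optimal for six agents and budget three is optimal for every population and budget. With positive transition probabilities, an optimal score exists if and only if the problem is already a contextual bandit after reward shaping. Neither hypothesis can be removed: for identical agents alone, and for budget one with constant agents, optimality of the greedy policy is *undecidable*, even with a fixed horizon and a fixed number of states.

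## 1 Introduction

In a restless bandit, $M$ agents evolve as separate Markov decision processes (MDPs), and a planner activates $B$ of them in each round. Optimal planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), so one usually assigns each agent a score and activates the highest-scoring agents. For discounted rewards, this is optimal when resting agents are frozen and $B=1$ (Gittins, 1979). For restless agents, the general guarantees for the index of Whittle (1988) concern the limit $M\to\infty$ (Weber and Weiss, 1990).

Xu et al. (2025) propose to treat a finite-horizon RB as a budgeted contextual bandit, in which each agent is summarized by one scalar incremental reward. They support this with an exact result: for identical two-state agents, the greedy policy is optimal for all $M$ and $B$. They give counterexamples with heterogeneous agents and with three states, and leave the multi-state case for future work.

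Those counterexamples concern one particular scalar. Another scalar, such as a shaped reward or a horizon-dependent index, might succeed where the incremental reward fails. We therefore ask: *for which agents is any scalar summary enough to act optimally?* There are three main results.

- **A complete classification.** For any class of agents that contains the constant agents, we characterize all optimal scores (Theorem 3.1). We assume nothing about homogeneity, mixing or indexability. The characterization gives a formula for the optimal value and a polynomial-time test (Corollary 3.6).
- **The reach of the contextual reformulation.** With positive transitions, an optimal score exists exactly when actions do not affect the distribution of any future long-run incremental reward (Theorem 3.3). Without positivity there are other exactly solvable classes (Example 3.5).
- **Undecidability outside the classification.** No algorithm can decide for which multi-state agents the greedy theorem of Xu et al. holds. The same is true at budget one when constant agents are present (Theorem 4.1).

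### 1.1 Additional Related Work

**Sufficient conditions.** Exact optimality of index rules follows from conservation laws (Bertsimas and Niño-Mora, 1996) and, for rested bandits with several plays, from a separation condition (Pandelis and Teneketzis, 1999). Myopic policies are optimal in several restless models, mostly with identical agents; see Ahmad et al. (2009) and Section 7 of Niño-Mora (2023). Gast et al. (2024) give necessary and sufficient conditions for *asymptotic* optimality. We know of no earlier necessary and sufficient condition for exact optimality with general restless agents.

**Impossibility results.** Banks and Sundaram (1994) show that no optimal index exists under switching costs, and Dayanik et al. (2008) do so for intermittently available arms. These are the closest precedents. They construct bad instances within a model, whereas we identify all the good classes. Undecidability is known for partially observed planning over unbounded horizons (Madani et al., 2003). Our instances are fully observed and have bounded horizon.

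**Techniques.** Calibration against constant arms is classical (Gittins, 1979). Integrating a value function over the reward of a constant arm is due to Whittle (1980). Our test computes indices by the adaptive-greedy method of Niño-Mora (2001). The main new step is a sum-of-squares identity obtained from two tied copies of one agent.

## 2 Restless Bandits and Exact Scores

### 2.1 Restless Bandits

An *agent* $X=(\mathcal S,P_0,P_1,r)$ has a finite state space, a transition matrix $P_a$ for each action $a\in\{0,1\}$, and rewards $r(s,a)$. Action $1$ activates the agent and action $0$ rests it. A pair $x=(X,s)$ is an *agent-state*. Its *incremental reward* is $I(x)=r(s,1)-r(s,0)$.

A *system* has $M$ agents, exactly $B$ of which are activated at each time $0\le t<T$, where $1\le B\le M-1$. Given the actions, agents move independently. The planner observes all states and maximizes
$$\mathbb E\sum_{t<T}\beta^t\sum_{m=1}^M r^m(s_t^m,a_t^m).$$
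Either $T<\infty$ and $0<\beta\le1$, or $T=\infty$ and $0<\beta<1$. We write $V_t$ and $Q_t$ for the optimal value and action-value functions. A joint action is *optimal* if it maximizes $Q_t$. All sums over time stop before $T$. When $T=\infty$, scores and indices are taken to be independent of $t$.

The model of Xu et al. has $\beta=1$ and $r(s,a)=\sum_{s'}P_a(s,s')R(s')$ for a state reward $R$. Conversely, any $r$ takes this form once the state records the previous state and action.

The *constant agent* $[\lambda]$ has one state and reward $\lambda a$. It represents someone whose benefit from intervention never changes. Up to an additive constant and an irrelevant state, it is the two-state agent with $P_a(s,1)=(1+a)/3$ and $R(s)=3\lambda s$.

### 2.2 Exact Scores

**Definition 2.1.** A *score* on a class $\mathcal C$ of agents assigns to each agent-state $x$ and time $t$ an element $\iota_t(x)$ of a totally ordered set. It is *$(M,B)$-exact* if, for every system of $M$ agents from $\mathcal C$ (repetitions allowed), at every time and joint state, every set of $B$ highest-scoring agents is an optimal action.

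A score may depend on $\mathcal C,M,B,T$ and $\beta$, and need not be computable. Breaking ties by agent labels would give the same notion, since agents can be relabelled. The greedy policy uses the score $I$.

### 2.3 Thresholds and Delayed Effects

Consider one agent that pays a price $\theta$ per activation and has no budget constraint. Let $v_t^\theta$ be its optimal value, and let $v_t^\infty$ be the value of never acting. Define
$$A_t^\theta=I-\theta+\beta(P_1-P_0)v_{t+1}^\theta,\qquad g_t=I+\beta(P_1-P_0)v_{t+1}^\infty .$$
Thus $A_t^\theta$ is the advantage of acting at price $\theta$, and $g_t$ is the *long-run incremental reward* of a single intervention.

**Definition 2.2.** A function $W_t(x)$ is a *Whittle index* if $A_t^\theta(x)\ge0$ for $\theta\le W_t(x)$ and $A_t^\theta(x)\le0$ for $\theta\ge W_t(x)$.

Given $W$ and a threshold $\theta$, call $x$ *on* at time $t$ if $W_t(x)>\theta$, and *off* otherwise. The *threshold policy* acts exactly when the agent is on. Let $f_{t,u}^\theta(x)$ be the probability under this policy of being on at time $u$, starting from $x$ at time $t$. For $t<u$, put
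$$p_a(x)=(P_af_{t+1,u}^\theta)(x),\qquad \delta(x)=p_1(x)-p_0(x).$$
The *delayed effect* $\delta(x)$ measures how acting now changes the chance of being on at time $u$. We suppress the dependence of $p_a$ and $\delta$ on $(t,u,\theta)$. Both are right-continuous step functions of $\theta$. Note that $f_{t,u}^\theta(x)$ equals $p_1(x)$ if $x$ is on and $p_0(x)$ if $x$ is off.

**Lemma 2.3.** If an agent has a Whittle index, then for every price $\lambda$,
$$A_t^\lambda(x)=g_t(x)-\lambda+\int_\lambda^\infty\sum_{u>t}\beta^{u-t}\delta(x)\,d\theta. \tag{1}$$

The proof is in Appendix A.

## 3 Classification of Exact Scores

For $q\in[0,1]^M$, let $H_B(q)=\mathbb E\min\{B,\sum_mY_m\}$, where the $Y_m$ are independent Bernoulli variables with means $q_m$.

**Theorem 3.1 (Classification).** Let $\mathcal C$ contain all constant agents, and let $\iota$ be a score on $\mathcal C$. The following are equivalent.

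**(a)** The score is $(M,B)$-exact for some pair with $3\le B\le M-3$.

**(b)** The agents have Whittle indices such that $W_t(x)>W_t(z)$ implies $\iota_t(x)>\iota_t(z)$. Moreover, for all $t<u$, all $\theta$, and all agent-states $x,z$ (possibly equal),
$$x\text{ off and }\iota_t(z)\le\iota_t(x)\ \Longrightarrow\ \delta(x)\,p_0(z)=0, \tag{Off}$$
$$x\text{ on and }\iota_t(z)\ge\iota_t(x)\ \Longrightarrow\ \delta(x)\,(1-p_1(z))=0. \tag{On}$$

**(c)** The score is $(M,B)$-exact for every $M$ and $B$.

When these hold, the optimal value of a system is
$$V_t(\mathbf x)=\sum_m v_t^\infty(x^m)+\sum_{u\ge t}\beta^{u-t}\left(\int_{-\Lambda}^{\Lambda}H_B\big(f_{t,u}^\theta(x^1),\dots,f_{t,u}^\theta(x^M)\big)\,d\theta-B\Lambda\right), \tag{2}$$
where $\Lambda$ exceeds the absolute value of every index in the system.

Condition (Off) allows a delayed effect at an off agent only if no agent ranked at or below it can, after resting now, be on at time $u$. Condition (On) is its mirror image.

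**Theorem 3.1 Proof Sketch.** For sufficiency, we check the Bellman equation for (2) separately at each threshold and future time. For necessity, we tie two copies of $x$ with two constant agents, and add $z$ and one larger constant. All four choices of actions for the two copies are then optimal, so the mixed difference of their action values vanishes. At a violation of (Off) with the largest possible index, that difference equals
$$-\int\sum_{u>t}\beta^{u-t}\delta(x)^2p_0(z)\,d\theta,$$
which is strictly negative. Appendix B contains the proofs for this section.

Budgets $2$ and $M-2$ behave in the same way, except possibly at isolated discount factors.

**Proposition 3.2.** Fix $T$ and a finite list of pairs $(P_0,P_1)$. For all but finitely many $\beta$, the range in (a) can be enlarged to $2\le B\le M-2$ for all classes whose transition matrices come from this list.

### 3.1 Agents with Positive Transitions

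An agent has *overlap* if $P_0(s,\cdot)$ and $P_1(s,\cdot)$ have the same support for each $s$. This is weaker than the positive-transition assumption of Xu et al. An agent is *contextual* if
$$(P_1-P_0)P_0^{\,u-t-1}\mathbf 1\{g_u>\theta\}=0\qquad\text{for all }t<u\text{ and all }\theta. \tag{3}$$
Equivalently, the distribution of $g_u(s_u)$, started from any earlier state, is the same under every policy.

**Theorem 3.3 (Exact if and only if contextual).** Let $\mathcal C$ consist of agents with overlap and contain all constant agents, and let $3\le B\le M-3$. An $(M,B)$-exact score exists if and only if every agent is contextual. In that case $W=g$, the score $g$ is exact, and every policy $\pi$ satisfies
$$V_0-V_0^\pi=\mathbb E_\pi\sum_t\beta^t\Big(\max_{|E|=B}\sum_{m\in E}g_t(x_t^m)-\sum_m a_t^m g_t(x_t^m)\Big). \tag{4}$$

Identity (4) says that regret against the true restless optimum equals the regret of a contextual bandit with rewards $g_t$. The greedy score $I$ is exact precisely when, in addition, $g_t=I$ for all $t$.

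The theorem also shows how restrictive exactness is. If $g_u$ separates the states for some $u\ge1$, then (3) forces $P_0=P_1$.

For example, take a two-state agent with state rewards and positive transitions, with $2\le T<\infty$. Here $g_{T-1}=I$. If $I(0)\ne I(1)$, contextuality would give $P_0=P_1$ and hence $I\equiv0$, a contradiction. So whenever the greedy policy distinguishes the two states, no score is exact at these budgets once constant agents are admitted.

### 3.2 Agents without Overlap

Both examples have $T=\infty$, include the constant agents, and concern $3\le B\le M-3$.

**Example 3.4 (Rested agents).** Suppose every $P_0$ is the identity, so that $W$ is the Gittins index. An exact score exists if and only if activation never lowers $W$. Indeed, for $u=t+1$ and $z=x$, condition (On) reads $(1-p_1(x))^2=0$. Conversely, if $W$ never falls, then $p_1=1$ at on states and $p_0=0$ at off states.

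**Example 3.5 (Progress with attrition).** An agent has stages $1,\dots,K$ and an absorbing exit state. In each round it exits with probability $\kappa$, whatever the action. Otherwise it stays put, except that activation advances it from stage $s<K$ with probability $q_s$. Its reward is $aI(s)$, where $0<I(1)\le\dots\le I(K)$ and $I(\mathrm{exit})=0$. All parameters may differ across agents.

Let $h$ be the value of always acting. Then $W=(1-\beta(1-\kappa))h$ is exact for every $M$ and $B$. In general these agents are neither rested nor contextual.

**Corollary 3.6 (Polynomial-time test).** Suppose we are given finitely many agents with rational data, a rational $\beta$, and $T$ in unary or $T=\infty$. One can decide in polynomial time whether these agents, together with the constant agents, have a score that is exact for all $M$ and $B$. If so, one can compute such a score.

## 4 Undecidability Outside the Classification

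Theorem 3.1 assumes that constant agents are available and that the budget is not extreme. The greedy theorem of Xu et al. lies outside the first assumption, and Gittins's theorem lies outside the second. Neither regime has an effective classification.

**Theorem 4.1 (Undecidability).** Let $\beta=1$. There are constants $S_0,T_0$ such that, for each fixed finite $T\ge T_0$, the following questions are undecidable for an agent $X$ with rational data and at most $S_0$ states.

1. Is the greedy score exact on $\{X\}$ for all $M$ and $B$?
2. Is the greedy score exact on $\{X\}\cup\{[\lambda]:\lambda\in\mathbb R\}$ for $B=1$ and all $M$?

Both remain undecidable if exactness is required for all finite $T$. They also remain undecidable if the greedy score is replaced by "some score, possibly depending on $M$, $B$ and $T$".

Each fixed population size in question 1 can be checked by dynamic programming. Hence no computable function of $X$ bounds the smallest population at which greedy fails. In the setting of Theorem 3.1, six agents always suffice.

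**Theorem 4.1 Proof Sketch.** We reduce from Hilbert's tenth problem. The initial numbers $n_1,\dots,n_k$ of agents in certain states serve as the unknowns of a polynomial $F$. Each of these agents survives with probability $1/2$, and another agent counts the survivors by recording how long it is kept waiting. Large reward gaps make every greedy comparison correct except one. At budget one, the worst-case gain from that comparison is a positive multiple of $2F(n)^2-1$. Appendix C gives the proof.

**Discussions.** Theorem 3.3 identifies when replacing a restless bandit with positive transitions by a contextual bandit costs nothing. Theorem 4.1 shows that the multi-state extension of the greedy theorem has no checkable characterization. These results concern exact optimality and do not bound the loss of an inexact score; in Theorem 4.1 that loss can be exponentially small in $M$. We leave open the exceptional discount factors in Proposition 3.2, and whether Theorem 4.1 holds with positive transitions.

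## References

- Ahmad, S. H. A., Liu, M., Javidi, T., Zhao, Q., and Krishnamachari, B. (2009). Optimality of myopic sensing in multichannel opportunistic access. *IEEE Transactions on Information Theory*, 55.
- Banks, J. S. and Sundaram, R. K. (1994). Switching costs and the Gittins index. *Econometrica*, 62.
- Bertsimas, D. and Niño-Mora, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems. *Mathematics of Operations Research*, 21.
- Dayanik, S., Powell, W., and Yamazaki, K. (2008). Index policies for discounted bandit problems with availability constraints. *Advances in Applied Probability*, 40.
- Gast, N., Gaujal, B., and Yan, C. (2024). Linear program-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*. arXiv:2106.10067.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41.
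- Madani, O., Hanks, S., and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147.
- Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.
- Niño-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability*, 33.
- Niño-Mora, J. (2023). Markovian restless bandits and index policies: a review. *Mathematics*, 11, 1639.
- Pandelis, D. G. and Teneketzis, D. (1999). On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. *Mathematical Methods of Operations Research*, 50.
- Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24.
- Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *Journal of Applied Probability*, 27.
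- Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42.
- Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A.
- Xu, J., Nazarov, I., Rastogi, A., Periáñez, Á., and Gan, K. (2025). From restless to contextual: a thresholding bandit reformulation for finite-horizon improvement. arXiv:2502.05145.

# Appendix

## A Technical Details in Section 2

We use two standard facts.

**Envelope formula.** Suppose the rewards of an MDP are affine in a parameter $\theta$. The optimal value is then convex and Lipschitz in $\theta$. The value of a policy that is optimal at $\theta$ is a supporting line there, so its slope is the derivative of the optimal value for almost every $\theta$. Action values are also continuous in the rewards, so optimality of an action passes to limits.

**Lemma A.1 (Replacement).** Suppose that, from each of two states of an agent, its remaining discounted reward always lies in a common interval of length $\ell$. Then replacing one state by the other changes the optimal value of any system by at most $\ell$.

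*Proof.* Run an optimal policy for the first system in the second, feeding it a simulated copy of the replaced agent. The other agents receive the same expected rewards, and the replaced agent loses at most $\ell$. The argument is symmetric. ∎

**Proof of Lemma 2.3.** The threshold policy is optimal at price $\theta$. Its expected discounted number of activations is $\sum_{u\ge t}\beta^{u-t}f_{t,u}^\theta$, and it never acts when $\theta$ is large. The envelope formula gives
$$v_t^\lambda=v_t^\infty+\int_\lambda^\infty\sum_{u\ge t}\beta^{u-t}f_{t,u}^\theta\,d\theta .$$
Substituting this identity at time $t+1$ into the definition of $A_t^\lambda$ gives (1). ∎

## B Technical Details in Section 3

The implication (c)⇒(a) in Theorem 3.1 is immediate.

### B.1 Proof of Theorem 3.1: (b) Implies (c)

Take $z=x$ in (Off) and (On). If $\delta(x)\ne0$, then $p_0(x)=0$ or $p_1(x)=1$. Therefore
$$\delta(x)\ge0\quad\text{always}. \tag{5}$$
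The advantage vanishes at the index, so (1) gives
$$g_t(x)=W_t(x)-\sum_{u>t}\beta^{u-t}\int_{-\Lambda}^{\Lambda}\delta(x)\,\mathbf 1\{x\text{ off}\}\,d\theta. \tag{6}$$

Let $\widehat V_t$ be the right side of (2). For an active set $E$ of size $B$, with action vector $(a^m)$, let $\widehat Q_t(\mathbf x,E)$ be the immediate reward plus $\beta\,\mathbb E\widehat V_{t+1}$. We compute it from three observations.

- For each agent, $r(s,a)+\beta P_av_{t+1}^\infty(s)=v_t^\infty(s)+ag_t(s)$.
- The term $u=t$ in (2) is the sum of the $B$ largest current indices. This is because its integrand is $\min\{B,\#\{m:W_t(x^m)>\theta\}\}$.
- The function $H_B$ is affine in each coordinate, and agents move independently. So the expectation over next states passes inside $H_B$.

Write $f_m=f_{t,u}^\theta(x^m)$ and $q_m=p_{a^m}(x^m)$. Using (6), we obtain
$$\widehat Q_t(\mathbf x,E)-\widehat V_t(\mathbf x)=\sum_{m\in E}W_t(x^m)-\max_{|E'|=B}\sum_{m\in E'}W_t(x^m)+\sum_{u>t}\beta^{u-t}\int_{-\Lambda}^\Lambda\Gamma\,d\theta, \tag{7}$$
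where
$$\Gamma=H_B(q)-H_B(f)-\sum_{m\in E,\ x^m\text{ off}}\delta(x^m).$$

The difference $q_m-f_m$ equals $\delta(x^m)$ for an active off agent, $-\delta(x^m)$ for a resting on agent, and zero otherwise. The partial derivatives of $H_B$ lie in $[0,1]$. By (5), $\Gamma\le0$, so (7) is nonpositive for every $E$.

Now let $E$ consist of $B$ highest-scoring agents. They also have the highest indices, so the first two terms of (7) cancel. Fix $u$ and $\theta$. On agents outrank off agents, so an active off agent and a resting on agent cannot both exist. There are three cases.

1. *Some active off agent has $\delta\ne0$.* All resting agents are off, and (Off) gives $q_m=f_m=0$ for each of them. Thus $q$ and $f$ are supported on $E$, where $H_B$ is the sum of the coordinates. Hence $\Gamma=0$.
2. *Some resting on agent has $\delta\ne0$.* All active agents are on, and (On) gives $q_m=f_m=1$ for each of them. Thus $H_B(q)=H_B(f)=B$, and the sum in $\Gamma$ is empty. Hence $\Gamma=0$.
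3. *Neither holds.* Then $q=f$ and $\Gamma=0$.

So $\widehat V$ solves the Bellman equation, and every highest-scoring set attains the maximum. The function $\widehat V$ is bounded, and $\widehat V_T=0$ when $T<\infty$. Therefore $\widehat V=V$, which proves (c) and (2). ∎

### B.2 Proof of Theorem 3.1: (a) Implies (b)

**Step 1: calibration.** Let $\iota$ be $(M,B)$-exact. By Lemma A.1, each agent $X$ has a number $L_X$ with the following property. In any system and for $\lambda>L_X$, it is strictly suboptimal to activate $X$ while resting $[\lambda]$, or to rest $X$ while activating $[-\lambda]$. It is also strictly suboptimal to activate a constant while resting a larger one.

Apply exactness to $B$ copies of one agent-state and $M-B$ copies of another. It follows that $\iota_t([\lambda])$ is strictly increasing in $\lambda$, and that for every state $x$ of $X$,
$$\iota_t([-\lambda])<\iota_t(x)<\iota_t([\lambda])\qquad(\lambda>L_X).$$

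Next let $1\le n\le\min\{B,M-B\}$. Pad any system of $2n$ agents with $B-n$ very large constants and $M-B-n$ very negative constants. Both the optimal actions and the highest-scoring sets activate all the former and none of the latter. Hence $\iota$ is $(2n,n)$-exact.

Define
$$W_t(x)=\sup\{\lambda:\iota_t([\lambda])<\iota_t(x)\}.$$
This is finite. By strict monotonicity, $x$ strictly outranks $[\lambda]$ when $\lambda<W_t(x)$, and is strictly outranked when $\lambda>W_t(x)$. Inserting a constant between two indices shows that $W_t(x)>W_t(z)$ implies $\iota_t(x)>\iota_t(z)$.

The system $(X,[\theta])$ with budget one is the single-agent problem at price $\theta$, up to an additive constant. So $(2,1)$-exactness and continuity show that $W$ is a Whittle index.

**Step 2: the value of a test system.**

**Lemma B.1.** Let $\iota$ be $(2n,n)$-exact. Fix agents $X^1,\dots,X^n$ and a number $w$. Suppose (Off) holds at all times for all states $x,z$ of these agents with $W_t(x)>w$. For $\lambda\ge w$, add one copy of $[\lambda]$ and $n-1$ copies of $[w]$, and take budget $n$. The optimal value of this system is
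$$V_t^\lambda(\mathbf y)=c_t(\lambda)+\sum_{m=1}^nv_t^w(y^m)-\int_w^\lambda\sum_{u\ge t}\beta^{u-t}\prod_{m=1}^nf_{t,u}^\theta(y^m)\,d\theta, \tag{8}$$
where $c_t(\lambda)$ does not depend on the joint state $\mathbf y$.

*Proof.* At $\lambda=w$, any subset of the $n$ original agents can be activated, and each activation displaces one copy of $[w]$. The problem separates, and (8) holds.

Now take $\lambda=\theta>w$, where $\theta$ is none of the finitely many index values of the original agents. Replace each $[w]$ by $[w+\eta]$ and follow the score, breaking ties by label. This gives the same policy for all sufficiently small $\eta>0$, so that policy is also optimal at $\eta=0$. It has the following properties, where "agent" means an original agent.

- Every on agent is active.
- The constant $[\theta]$ rests exactly when all $n$ agents are on.
- Every active agent has index greater than $w$, since otherwise $n$ constants outrank it.
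- If an off agent is active, then so is $[\theta]$. Hence some other agent rests. That agent is off and has no higher score.

Fix $u$. We claim that $\prod_mf_{t,u}^\theta(y_t^m)$ is a martingale for $t\le u$ under this policy. Its conditional expectation after one step is $\prod_mp_{a^m}(y_t^m)$. Corresponding factors can differ only at an active off agent with $\delta\ne0$. That agent has index greater than $w$, so (Off) applies to it and to the resting agent from the last property. The resting agent then contributes the factor $p_0=0$ to both products. This proves the claim.

Consequently, starting from $\mathbf y$ at time $t$, the constant $[\theta]$ rests at time $u$ with probability $\prod_mf_{t,u}^\theta(y^m)$. By the envelope formula, for almost every $\theta>w$,
$$\frac{\partial V_t^\theta(\mathbf y)}{\partial\theta}=\sum_{u\ge t}\beta^{u-t}\Big(1-\prod_mf_{t,u}^\theta(y^m)\Big).$$
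Integrating proves (8). ∎

**Step 3: the sum of squares.** Suppose (Off) fails. Fix two agents, possibly equal, that witness a failure. They have finitely many index values. Among all violations involving their states, choose one, say $(t,x,z)$, for which $w=W_t(x)$ is largest. Let $X$ and $Z$ be the agents of $x$ and $z$.

For any $\lambda>w$, consider the system
$$(X,\ X,\ Z,\ [\lambda],\ [w],\ [w])$$
with budget three, in state $(x,x,z)$ at time $t$. For $a,a'\in\{0,1\}$, let $Q(a,a')$ be the value of the following action: activate $[\lambda]$, rest $Z$, apply $a$ and $a'$ to the two copies of $X$, and fill the budget with copies of $[w]$.

All four actions are optimal. To see this, perturb the last two constants to $(w+\eta,w+\eta)$, $(w+\eta,w-\eta)$ or $(w-\eta,w-\eta)$. Since $\iota_t(z)\le\iota_t(x)$, the actions with $a+a'=0$, $1$ and $2$, respectively, become highest-scoring sets. Now let $\eta\downarrow0$.

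By the choice of $w$, Lemma B.1 applies with $n=3$. Using (8) at time $t+1$ gives
$$Q(a,a')=\text{const}+(a+a')A_t^w(x)-\int_w^\lambda\sum_{u>t}\beta^{u-t}p_a(x)\,p_{a'}(x)\,p_0(z)\,d\theta.$$
Therefore
$$0=Q(1,0)+Q(0,1)-Q(1,1)-Q(0,0)=\int_w^\lambda\sum_{u>t}\beta^{u-t}\delta(x)^2\,p_0(z)\,d\theta.$$
Each summand is nonnegative and right-continuous in $\theta$, and $\lambda$ is arbitrary. Hence $\delta(x)p_0(z)=0$ for all $u>t$ and $\theta\ge w$. This contradicts the violation and proves (Off).

**Step 4: mirroring.** Exchange the names of the two actions in every agent, and reverse the order of the scores. The constant $[\lambda]$ becomes $[-\lambda]$ up to an irrelevant additive reward. The reversed score is $(6,3)$-exact, and the index becomes $-W$.

Let $\theta$ not be an index value of the two agents concerned. A mirrored agent is off at threshold $-\theta$ exactly when the original is on at threshold $\theta$, and $p_a$ becomes $1-p_{1-a}$. So (Off) for the mirrored class is (On) for the original class. Right-continuity covers the remaining thresholds. ∎

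### B.3 Proof of Proposition 3.2

By Step 1, the score is $(4,2)$-exact. Choose a violation of (Off) as in Step 3, and use the system $(X,Z,[\lambda],[w])$ with budget two. Perturbing $w$ shows that it is optimal to activate $[\lambda]$ together with either $X$ or $[w]$.

Apply Lemma B.1 with $n=2$. Since $A_t^w(x)=0$ and $\lambda>w$ is arbitrary,
$$\sum_{u>t}\beta^{u-t}\delta(x)p_0(z)=0\qquad\text{for every }\theta\ge w. \tag{9}$$

The coefficients of this power series in $\beta$ are determined by the transition matrices, the two states, the remaining horizon, and the sets of on states. There are finitely many possibilities, whatever the rewards. Each series is a polynomial when $T<\infty$. It is a rational function when $T=\infty$, because its coefficients then satisfy a linear recurrence.

Exclude the finitely many zeros of those series that are not identically zero, and do the same for the mirrored agents. For every other $\beta$, equation (9) forces each coefficient to vanish, contradicting the violation. Step 4 gives (On). ∎

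### B.4 Proof of Theorem 3.3

Suppose an exact score exists, and take $z=x$ in (Off) and (On). If $\delta(x)\ne0$, then $p_0(x)=0$ or $p_1(x)=1$. Under overlap, the first equality implies $p_1(x)=0$ and the second implies $p_0(x)=1$. Hence $\delta\equiv0$.

By (1), $W=g$. Induction on $u-t$ then gives $f_{t,u}^\theta=P_0^{\,u-t}\mathbf 1\{g_u>\theta\}$. So $\delta\equiv0$ is exactly (3).

Conversely, assume (3). Integrating over thresholds gives $(P_1-P_0)P_0^{\,u-t-1}(g_u-\theta)^+=0$. It follows that
$$v_t^\infty+\sum_{u\ge t}\beta^{u-t}P_0^{\,u-t}(g_u-\theta)^+$$
solves the single-agent Bellman equation at price $\theta$, with advantage $g_t-\theta$. Thus $W=g$ and $\delta\equiv0$, and the score $g$ satisfies (b).

In this case $\Gamma=0$ in (7) for every action. Summing (7) with discounting along the trajectory of $\pi$ gives (4).

For the statement about the greedy score, note that $I([\lambda])=\lambda$. So $I$ respects the order of the indices, including those of the constants, if and only if $I=W_t$ for all $t$. ∎

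### B.5 Verification of Example 3.5

Put $b=\beta(1-\kappa)$. By monotone coupling, $h$ is nondecreasing in the stage. It is zero at the exit.

For $\theta\ge0$, consider $v=(W-\theta)^+/(1-b)$ as the continuation value. Resting at stage $s$ yields $bv(s)$. If $\theta\le W(s)$, acting yields $h(s)-\theta/(1-b)=v(s)$. The value of acting decreases in $\theta$, so it is at most $0=v(s)$ when $\theta\ge W(s)$. At the exit, resting is optimal. Thus $v=v^\theta$.

For $\theta\le0$, always acting is optimal, since its advantage $I-\theta+\beta(P_1-P_0)h$ is nonnegative. Hence $W$ is a Whittle index.

Under the threshold policy, an off agent stays off, so $p_0=0$ at off states. An on agent is on at time $u$ with probability $(1-\kappa)^{u-t}$ if $\theta\ge0$, and with probability one if $\theta<0$, whichever action it takes first. So $\delta=0$ at on states. Both conditions in (b) follow. ∎

### B.6 Proof of Corollary 3.6

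We first compute the index of each agent. Call a pair $(t,s)$ a *node*, omitting $t$ when $T=\infty$. For a set $N$ of nodes, consider the policy that acts exactly on $N$. Its advantage at each node is an affine function of the price, which is found by solving a linear system.

Start with $N=\varnothing$. Reject if some node outside $N$ has nonnegative slope. Otherwise, add to $N$ the outside nodes whose affine function has the largest root, record that root as their index, and repeat.

If some score satisfies (b), then (1) and (5) show that every $A_t^\theta(s)$ has slope at most $-1$. Between consecutive index values, it agrees with the affine function of the corresponding threshold policy. By induction, the procedure therefore returns $W$. In all cases, we check whether each resulting threshold policy is optimal on its price interval, and reject if not. This is a sign check of affine functions, and it certifies that the output is a Whittle index.

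Next we evaluate the products in (Off) and (On). Only polynomially many thresholds are distinct. When $T=\infty$, each product, as a sequence in $u-t$, satisfies a linear recurrence of order at most $|\mathcal S||\mathcal S'|$, where $\mathcal S$ and $\mathcal S'$ are the two state spaces. This follows from the Cayley–Hamilton theorem for the Kronecker product of the two threshold kernels. So that many terms decide whether the product always vanishes.

A nonzero product requires a strict inequality between $\iota_t(x)$ and $\iota_t(z)$. So does each strict inequality between indices. These requirements can be met exactly when their directed graph is acyclic.

If it is acyclic, score by $W$ and break ties by a topological order. The constant agents add no constraints: they have $\delta=0$, with $p_0=0$ when off and $p_1=1$ when on. Theorem 3.1 completes the proof. ∎

## C Technical Details in Section 4

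### C.1 The Diophantine Problem

The Davis–Putnam–Robinson–Matiyasevich theorem states that every recursively enumerable set is Diophantine (Matiyasevich, 1993). Apply it to one nonrecursive set. This gives constants $k$ and $d$ for which the following is undecidable: given a nonzero integer polynomial $F$ in $k$ variables with $2\deg F\le d$, does $F$ have a zero in $\mathbb N^k$?

Expand in the binomial basis:
$$2F(n)^2-1=C\sum_\alpha c(\alpha)\prod_{i=1}^k\binom{n_i}{\alpha_i}.$$
Here $C>0$ is chosen so that the rational coefficients satisfy $|c(\alpha)|\le1$, and $c(\alpha)=0$ when $\sum_i\alpha_i>d$. For independent $K_i\sim\mathrm{Bin}(n_i,1/2)$, define
$$\Phi(n):=\mathbb E\,c(K)=\frac{2F(n)^2-1}{C\,2^{\,n_1+\dots+n_k}}. \tag{10}$$
Then $\Phi$ is negative at the zeros of $F$ and positive elsewhere.

### C.2 Construction

We build agents $X^{(1)}$ and $X^{(2)}$, one for each question in Theorem 4.1.

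**Transitions.** States lie in layers $0,\dots,L$, where $L=2+k(d+1)$. There is also an absorbing state *dead* with zero reward. Every transition advances one layer, and layer $L$ leads to *dead*. Layers $2,\dots,L-1$ form $k$ consecutive blocks of length $d+1$.

Each state has a role, which persists unless one of the following rules changes it.

- Layer $0$ has the states *input* $1,\dots,$ *input* $k$, *rival* and *pivot*.
- Input $i$ becomes *token* $i$ or *blank*, each with probability $1/2$, under either action.
- The rival becomes a *candidate* under either action.
- The pivot becomes a *bidder* under one action and blank under the other, as shown in the table.
- A candidate becomes a *counter* if activated, and blank otherwise.
- Token $i$ waits until block $i$. Within that block, it becomes blank when activated or when the block ends.
- A counter records, for each $i$, the number $\alpha_i$ of rounds of block $i$ in which it rests.

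On entering layer $L$, an agent draws a *bid* $\xi$, which is part of its state. Its reward in that layer is $a\xi$, minus a fee if it is a bidder. Blanks bid zero. The other bids are given below, with all remaining probability on zero.

| | $X^{(1)}$ | $X^{(2)}$ |
|---|---|---|
| Pivot becomes a bidder when | activated | rested |
| Bidder's bid | $16$ with probability $1/8$ | $2$ |
| Bidder's fee | $87/32$ | $0$ |
| Counter's bid | $16$ with probability $1/8$, and $1$ with probability $(1-c(\alpha))/4$ | $2$ with probability $(1+c(\alpha))/2$ |

**Rewards before layer $L$.** These have the form $aI(s)$ and are defined backward. Let $C_j$ be the sum, over all layers after $j$, of the largest absolute reward in the layer. Note that $C_j\ge2$ for $j<L$.

For $1\le j<L$, call a state in layer $j$ *sensitive* if it is a candidate, a counter, or a token within its own block. The other states in the layer have action-independent transitions, and receive $I=5C_j$. Sensitive states receive distinct larger integer multiples of $5C_j$, with the token above all counters.

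In layer $0$, set
$$I(\text{input }i)=5C_0,\qquad I(\text{rival})=10C_0,\qquad I(\text{pivot})=10C_0+1.$$

Thus every state in a layer $j<L$ has larger $I$ than every state in a later layer. The number of states is bounded by a constant $S_0$ depending only on $k$ and $d$. Put $T_0=L+1$.

### C.3 Proof of Theorem 4.1

We consider systems of copies of $X^{(1)}$ with any budget, and systems of copies of $X^{(2)}$ and constants with budget one.

**Step 1: all but one comparison favor greedy.** Suppose an action rests a copy in state $s$ and activates a copy in state $s'$, where $I(s)\ge I(s')$. The *gain* of swapping their actions is the resulting change in $Q_t$. We show that it is nonnegative unless $(s,s')=(\text{pivot},\text{rival})$.

If $s=s'$, the gain is zero by symmetry. If both states have action-independent transitions, the gain is $I(s)-I(s')\ge0$.

In the remaining cases, $s$ lies in a layer $j<L$, the state $s'$ is no earlier, and $I(s)-I(s')\ge4C_j$. The future reward of each of the two agents lies in $[-C_j,C_j]$. By Lemma A.1, the swap changes the continuation value by at most $4C_j$. So the gain is nonnegative.

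**Step 2: constants favor greedy.** Consider $X^{(2)}$ with $B=1$. Among the constants, the largest one $[\lambda]$ is the best to activate. Let $s$ have the largest $I$ among the copies of $X^{(2)}$. We compare activating $s$ with activating $[\lambda]$.

- If $s$ is in layer $L$ or is dead, the continuation value does not depend on the choice.
- If $s$ is in layer $j<L$ and $\lambda\ge C_j$, then no future reward exceeds $\lambda$, and resting earns nothing. Always activating $[\lambda]$ is optimal from the next round. Again the continuation value does not depend on the choice.
- If $s$ is in layer $j<L$ and $\lambda<C_j$, then $I(s)-\lambda\ge4C_j$. This exceeds the change in continuation value.

In each case, the option with the larger incremental reward is at least as good, and ties are equally good.

An optimal action can be turned into any given greedy action by swaps. So Steps 1 and 2 show that every greedy action is optimal in a joint state, provided every pivot–rival swap there has nonnegative gain. In particular, greedy is optimal once layer $0$ is empty.

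**Step 3: the pivot–rival swap.** Let $G$ be its gain, and count time from the swap. From time $1$ on, layer $0$ is empty, so we may follow greedy with ties broken by label.

The two continuations differ only in whether this pivot becomes a bidder or a blank. These two roles have equal rewards and action-independent transitions in layers $1,\dots,L-1$. We can therefore couple the continuations so that all actions and rewards agree at times $1,\dots,L-1$. If there is no decision at time $L$, then $G=1$.

Otherwise, let $\rho\ge0$ be the $B$-th largest incremental reward among the other $M-1$ agents at time $L$. Relative to a blank, the bidder contributes $(\xi-\rho)^+$ minus its fee. Its bid is independent of $\rho$. Hence
$$G=1+\frac{16-\mathbb E\rho}{8}-\frac{87}{32}=\frac{9/4-\mathbb E\rho}{8}\quad\text{for }X^{(1)},\qquad G=1-\mathbb E(2-\rho)^+\quad\text{for }X^{(2)}. \tag{11}$$

Copies that started outside layer $0$ are dead at time $L$. Before then, they rank below every copy that started in layer $0$. They can therefore be ignored.

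*Budget one.* If a constant $\lambda\ge2$ is present with $X^{(2)}$, then $\rho\ge2$ and $G=1$. Otherwise no constant is activated before time $L$.

Let $n_i$ be the number of copies starting in input $i$. There are $K_i\sim\mathrm{Bin}(n_i,1/2)$ tokens of type $i$, independently over $i$. A rival is present, so exactly one candidate becomes a counter. In block $i$, the tokens are activated one at a time, and the counter rests until they are gone. Thus $\alpha_i=\min\{K_i,d+1\}$, and so $c(\alpha)=c(K)$.

For $X^{(1)}$, there is no other bidder, since only one agent was active at time $0$. So $\rho$ is the counter's bid, and $\mathbb E\rho=2+(1-\Phi(n))/4$. By (11),
$$G=\Phi(n)/32. \tag{12}$$
For $X^{(2)}$, the value $\rho$ is at least the counter's bid. By (11),
$$G\ge\Phi(n), \tag{13}$$
with equality when there are no constants and no other pivots.

*Budget $B\ge2$, for $X^{(1)}$.* There are at most $B$ counters and at most $B-1$ other bidders. Each independently bids $16$ with probability $1/8$. Therefore
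$$\mathbb P(\rho=16)\le\binom{2B-1}{B}8^{-B}\le4^{B-1}8^{-B}\le\frac1{16}.$$
Otherwise $\rho\le1$. So $\mathbb E\rho\le2$, and $G>0$ by (11).

**Step 4: conclusion.** Suppose $F$ has no zero. Then $\Phi>0$, so $G>0$ in every case. The greedy score is exact in the sense of both questions, for every finite $T$.

Suppose instead that $F(n)=0$. Since $F$ is a nonzero polynomial, choose $n'\in\mathbb N^k$ with $F(n')\ne0$. Form two joint states, each with one pivot and one rival, and with input counts $n$ and $n'$ respectively. Pad them with dead copies to a common size $M$. Take $B=1$ and $T\ge T_0$.

Activating an input or a dead copy is strictly worse than activating the rival, because all these states have action-independent transitions. By (10), (12) and the equality case of (13), the unique optimal action is the rival in the first joint state and the pivot in the second. An exact score would have to rank each of these two states strictly above the other at time $0$. Hence no score is $(M,1)$-exact.

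Both agents are computable from $F$. An algorithm for any version of either question would therefore decide whether $F$ has a zero, which is impossible. ∎
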